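# A note on the price of learning the $k$-NN gate in RAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal gate between a language model and a $k$-nearest neighbor retriever depends on the label law that the system is trying to predict. We show that it can be learned from the $k$ retrieved labels alone, for any vocabulary size $C$. When the retrieval-trust penalty is below one, the minimax regret is asymptotic to $c_\star\log\min(C,k)/k$ for every language model, where $c_\star\approx0.580$. At penalty one the worst-case constant is halved, and above one the logarithm disappears. A single leave-one-out gate attains all three rates.

## 1. Introduction

Retrieval-augmented generation (RAG) corrects a language model (LM) with examples found in a memory (Lewis et al., 2020; Khandelwal et al., 2020). Biau and Boyer (2026) model it as a mixture of a frozen LM and the empirical label distribution of $k$ nearest neighbors. At each query, the mixture weight, or gate, minimizes cross-entropy plus a penalty for distant neighbors. This gate is an oracle, since the cross-entropy involves the true label law. A real system sees only $k$ labels, often far fewer than there are words in its vocabulary, and it has already used them to build the retriever. How much must it lose when it also uses them to set the gate?

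Choosing such a weight by deleting observations is a classical idea (Stone, 1974; Jelinek and Mercer, 1980; Ney et al., 1995), but the guarantees we know of do not answer this question. Drukh and Mansour (2005) show that leave-one-out estimates the log-loss of unigram models to within roughly $k^{-1/2}$. Orlitsky and Suresh (2015) obtain a vocabulary-free regret of similar order against an oracle that gives equal probabilities to labels with equal counts, a constraint that mixtures with a nonuniform LM generally violate. Balasundaram and Thangaraj (2026) and Balasundaram et al. (2026) do interpolate with a reference distribution, but their guarantees use a known bound on its distance to the truth. The problem also turns out to involve the missing mass of Good (1953). Its minimax squared error has order $1/k$ (Rajaraman et al., 2017; Acharya et al., 2018), with an exact constant recently found by Yi and You (2026).

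This note determines the minimax regret of learning the gate. A leave-one-out rule with no tuning parameter competes with the oracle at a nearly parametric rate, with no assumption on the label law or on the quality of the LM. Although the gate is a single number, the rate contains a logarithm that no method can remove. We find its exact constant and show that it undergoes a phase transition when the trust penalty crosses one.

The exact results concern neighbors whose labels follow the law of the query label. Section 6 extends the upper bound to arbitrary memories. Proofs are in Appendices A and B.

## 2. Model setup

We use the framework of Biau and Boyer (2026). The pair $(X,Y)$ takes values in $\mathbb R^d\times\mathscr Y$, where $\mathscr Y=\{1,\dots,C\}$, and the memory consists of $n$ i.i.d. pairs $(U_i,V_i)$ independent of it. For a query $x$, let $(U_{(i)}(x),V_{(i)}(x))$ be these pairs sorted by distance to $x$, with ties broken by index. We assume $C\geqslant2$ and $8\leqslant k<n$, and set
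$$L=\log\min(C,k).$$
The letters $c,K$ denote positive universal constants that may change from line to line. The constants $c_\tau,K_\tau$ depend only on $\tau$.

**Predictors and penalty.** Fix $x$. Write $p=p_{Y|X}(\cdot\mid x)$ for the unknown label law and $q=p_{\rm LM}(\cdot\mid x)$ for the LM, with $q_y>0$ for all $y$. Let $N_y$ be the number of occurrences of $y$ among the $k$ retrieved labels. Given $\zeta\geqslant0$, the trust penalty is
$$\tau=\zeta\,(1-w_{\rm fact}(x)),\qquad w_{\rm fact}(x)=\frac1k\sum_{i=1}^ke^{-\|x-U_{(i)}(x)\|^2}.$$

**Objective and regret.** A gate value $\lambda\in[0,1]$ has cost and regret
$$J(\lambda)=-\sum_yp_y\log\Big((1-\lambda)q_y+\lambda\frac{N_y}k\Big)+\tau\lambda,\qquad \operatorname{Reg}(\lambda)=J(\lambda)-\min_{[0,1]}J.$$
The function $J$ is convex. Let $\lambda^\star$ be a minimizer. This oracle knows both $p$ and the retrieved labels, and it does at least as well as the optimal hard gate, which is restricted to $\{0,1\}$.

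**Local alignment.** Until Section 6, we condition on the memory inputs, so that $\tau$ is a known number, and assume that the retrieved labels are i.i.d. with law $p$. A *learned gate* $\tilde\lambda$ is any function, possibly randomized, of these labels, $q$ and $\tau$. The minimax regret is
$$\mathscr R(k,q,\tau)=\inf_{\tilde\lambda}\,\sup_p\,\mathbb E\operatorname{Reg}(\tilde\lambda).$$

## 3. Per-query learning and leave-one-out gating

We first observe that no learned hard gate can imitate the hard oracle on a large vocabulary.

**Proposition 1 (Hard gates cannot be learned).** *If $C>k$, then, over learned gates with values in $\{0,1\}$,*
$$\inf_{\tilde\lambda}\sup_p\mathbb E\big[J(\tilde\lambda)-\min(J(0),J(1))\big]=\Big(\log\frac1{\min_yq_y}-\tau\Big)_+\geqslant\log C-\tau.$$

Indeed, under the uniform law every sample has positive probability and misses a label, so $J(1)=\infty$. Finite worst-case regret therefore forces $\tilde\lambda\equiv0$. For this gate, use $J(0)\leqslant\log(1/\min_yq_y)$ and $J(1)\geqslant\tau$. Both are equalities when $p$ is the point mass at the LM's least likely label.

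**Leave-one-out gate.** We therefore use a soft gate. Let $\hat\lambda$ minimize, over $(0,1)$,
$$\hat\Phi(\lambda)=-\sum_{y:N_y\geqslant1}N_y\log\Big((1-\lambda)q_y+\lambda\frac{N_y-1}k\Big)+k\tau\lambda-\log\big(\lambda(1-\lambda)\big).\tag{1}$$
This is the deleted interpolation criterion, with the trust penalty and a logarithmic barrier added. It is strictly convex and can be minimized by bisection on its derivative. It requires the LM probabilities of the retrieved labels only.

## 4. Regret and missing-mass analysis

### 4.1. Reduction to the missing mass

Let $M=\sum_yp_y\mathbf 1_{\{N_y=0\}}$ be the probability of the labels that retrieval missed, and put
$$Z=kM,\qquad v=\frac{\operatorname{Var}Z}{1+\mathbb EZ},\qquad \nu=\begin{cases}1,&\tau<1,\\2,&\tau\geqslant1.\end{cases}$$
For a nonnegative variable $Z$, write $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$, with $0\log0=0$.

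**Proposition 2 (Finite-sample regret).** *For all $p$, $q$, $\tau\geqslant0$ and $\eta\in(0,1/4]$,*
$$k\,\mathbb E\operatorname{Reg}(\hat\lambda)\leqslant\Big(1+K\eta\log\frac1\eta\Big)\frac{\operatorname{Ent}(Z)}\nu+\frac K\eta\log\frac1\eta+K\sqrt v.$$
*If $\tau>1$, then also $k\,\mathbb E\operatorname{Reg}(\hat\lambda)\leqslant K_\tau$.*

The LM does not appear in this bound. Only fluctuations of the missing mass can make the regret larger than order $1/k$. Their worst case is described by the constant
$$c_\star=\sup_{\theta>0}\operatorname{Ent}(\Pi_\theta),\qquad \Pi_\theta\sim\operatorname{Poisson}(\theta).$$
Numerically, $c_\star\approx0.580$, attained near $\theta=1.34$. The proofs do not use these values.

**Corollary 3 (Uniform regret).** *For all $p$, $q$ and $\tau\geqslant0$,*
$$k\,\mathbb E\operatorname{Reg}(\hat\lambda)\leqslant\frac{c_\star}\nu L+K\sqrt L\,\log(2+L).$$

In particular, the expected regret is at most $K\log k/k$ for every vocabulary size, including sizes for which $p$ itself cannot be estimated.

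### 4.2. Asymptotic analysis of the minimax regret

Our main result is that no learned gate improves on these bounds.

**Theorem 4 (The price of learning the gate).** *Fix $\tau\geqslant0$.*

*(i) If $\tau<1$, then, as $\min(C,k)\to\infty$ and uniformly in $q$,*
$$\mathscr R(k,q,\tau)=(c_\star+o(1))\,\frac{\log\min(C,k)}k.$$

*(ii) If $\tau=1$, then, as $\min(C,k)\to\infty$,*
$$\sup_q\mathscr R(k,q,1)=\Big(\frac{c_\star}2+o(1)\Big)\frac{\log\min(C,k)}k.$$

*(iii) If $\tau>1$ and $C\geqslant32(1+\tau)$, then, for every $q$,*
$$\frac{c_\tau}k\leqslant\mathscr R(k,q,\tau)\leqslant\frac{K_\tau}k.$$

*In each case the upper bound is attained by the gate (1).*

**Interpretation via three regimes.** The following heuristic explains the result. Suppose that the LM puts little mass on the retrieved labels, and that $M$ and $\varepsilon=1-\lambda$ are small. Then, up to an additive constant,
$$J\approx-M\log\varepsilon+(1-\tau)\varepsilon+\varepsilon^2/2.$$

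*(i) Trusted retrieval.* For $\tau<1$, the oracle takes $\varepsilon\approx M/(1-\tau)$. The hardest laws have many labels of probability about $L/k$, of which a Poisson number go unseen. The oracle knows this number, whereas the learner cannot distinguish a missed label from an impossible one. The resulting loss is about $(L/k)\operatorname{Ent}(\Pi_\theta)$.

*(ii) Critical penalty.* At $\tau=1$, the linear term vanishes and the oracle takes $\varepsilon\approx\sqrt M$. The same problem arises in the variable $\varepsilon^2$, with half the loss.

*(iii) Distrusted retrieval.* For $\tau>1$, the oracle keeps weight at least $1-1/\tau$ on the LM. A few missed labels then barely move it.

Biau and Boyer (2026, Proposition 5) prove that $w_{\rm fact}(x)\to e^{-d(x,S)^2}$ almost surely when $k/n\to0$, where $d(x,S)$ is the distance from $x$ to the support $S$ of the memory inputs. Queries in $S$ thus eventually have $\tau<1$. For $\zeta>1$, the critical penalty corresponds to $d(x,S)^2=\log(\zeta/(\zeta-1))$.

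## 5. A closed-form illustration

Take $\tau=0$, and let the mass that the LM gives to the support of $p$ tend to zero. The regret of $\lambda$ becomes the binary relative entropy $\operatorname{kl}(M,1-\lambda)$, where $\operatorname{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. The weight $1-\hat\lambda$ becomes the add-one Good–Turing estimator
$$\hat M=\frac{1+\#\{y:N_y=1\}}{k+2}.$$

**Corollary 5 (Missing mass in relative entropy).** *As $\min(C,k)\to\infty$, the minimax risk $\inf_{\tilde M}\sup_p\mathbb E\operatorname{kl}(M,\tilde M)$ over all estimators is $(c_\star+o(1))L/k$, and $\hat M$ attains it to first order.*

The logarithm is therefore tied to the cross-entropy objective. It is absent under squared error.

## 6. Beyond local alignment

We now allow any memory law, with conditional label distribution $p_{V|U}$, and take expectations over the whole memory. Let $h^2(p,p')=\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2$ and $R_{k+1}(x)=\|U_{(k+1)}(x)-x\|$. The mismatch between the query and its neighbors is measured by
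$$\Delta_k(x)=\mathbb E\Big[\frac1k\sum_{i=1}^kh^2\big(p_{V|U}(\cdot\mid U_{(i)}(x)),\,p\big)\Big].$$

**Proposition 6 (Regret under mismatch).** *For every memory law and every $x\in\mathbb R^d$,*
$$\mathbb E\operatorname{Reg}(\hat\lambda)\leqslant K\frac Lk+K\Delta_k(x)\log\big(k(1+\zeta)\big)+4\zeta\,\mathbb E\big[R_{k+1}(x)^2-d(x,S)^2\big].$$

For example, let the memory pairs have the law of $(X,Y)$, with $X\in[0,1]^d$, $d\geqslant2$, and the Euclidean norm. Suppose that $x\mapsto p_{Y|X}(\cdot\mid x)$ is Lipschitz for $h$, as is the case for a softmax of uniformly Lipschitz logits. We have $\mathbb ER_{k+1}(X)^2=O((k/n)^{2/d})$ (Biau and Devroye, 2015, Theorem 2.4). With $k=\lceil n^{2/(d+2)}\rceil$, the regret averaged over queries is therefore
$$O\big(n^{-2/(d+2)}\log n\big).$$
The constant depends only on $d$, $\zeta$ and the Lipschitz constant, and not on the vocabulary or the LM. We do not claim that the mismatch terms are optimal.

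---

# Appendix

## A. Proofs

### A.1. Notation and two lemmas

Write $\varepsilon=1-\lambda$, $\omega=\lambda\varepsilon$, $m_y=kp_y$, $\mu=\mathbb EZ$, and
$$B=-\log\omega,\qquad \Phi=k\,\mathbb EJ+B.$$
Primes on functions denote derivatives in $\lambda\in(0,1)$, and $\|\cdot\|_r$ is the $L^r$ norm. For real $s\geqslant0$, define
$$g_y(s)=\frac{kq_y-s}{\varepsilon kq_y+\lambda s}.$$
This function decreases in $s$ and satisfies $-1/\lambda<g_y\leqslant g_y(0)=1/\varepsilon$. In particular, $|g_y|\leqslant1/\omega$. Its derivative in $\lambda$ is $g_y^2$. With $H_y=m_y\mathbb Eg_y(N_y)^2$, we have
$$kJ'=\sum_ym_yg_y(N_y)+k\tau,\qquad \hat\Phi'=\sum_{y:N_y\geqslant1}N_yg_y(N_y-1)+k\tau+B',\qquad \Phi''=\sum_yH_y+B''.$$
Since $B''=\lambda^{-2}+\varepsilon^{-2}$,
$$\Phi''\geqslant\frac1{2\omega^2}\geqslant8,\qquad \Phi''\geqslant\frac{1+\mu}{\varepsilon^2}.\tag{2}$$
We isolate the missing mass by defining $\xi=\xi(\lambda)$ through
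$$kJ'=\Phi'+\frac{Z-\mu}\varepsilon+\xi.\tag{3}$$

Like McAllester and Ortiz (2003), we use the negative association of multinomial counts (Joag-Dev and Proschan, 1983). By Shao (2000, Theorem 1), it has the following consequence. If the functions $f_y$ are all nondecreasing or all nonincreasing, and $\varphi$ is convex, then
$$\mathbb E\varphi\Big(\sum_yf_y(N_y)\Big)\leqslant\mathbb E\varphi\Big(\sum_yf_y(N_y^*)\Big),\tag{4}$$
where the $N_y^*$ are independent with the same marginals as the $N_y$.

**Lemma 7.** *For each $y$, take a function $f_y$ on the nonnegative integers and a base point $n_y$. Let $T_y$ be the sum of $|f_y(i+1)-f_y(i)|$ over the unit steps between $n_y$ and $N_y$. Then $F=\sum_yf_y(N_y)$ satisfies*
$$\mathbb E(F-\mathbb EF)^4\leqslant K\Big(\sum_y\mathbb ET_y^2\Big)^2+K\sum_y\mathbb ET_y^4.$$

*Proof.* Separate positive and negative increments to write $f_y-f_y(n_y)=f_y^+-f_y^-$, where $f_y^\pm$ are nondecreasing and $|f_y^\pm(N_y)|\leqslant T_y$. Apply (4) to each of the two centered sums, and expand the fourth moment of a sum of independent centered variables. ∎

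The next lemma is the main estimate. Apart from the missing-mass term in (3), all fluctuations are controlled by the curvature of $\Phi$.

**Lemma 8.** *For every $\lambda\in(0,1)$,*

*(a) $\sum_y\min(m_y,1)\leqslant K\Phi''$;*

*(b) $\|\hat\Phi'-\Phi'\|_4+\|\xi\|_4\leqslant K\sqrt{\Phi''}$.*

*Proof.* We drop the index $y$ when treating one label, and write $\dot g$ for the derivative in $s$. A direct computation gives $-s\dot g=(1+\lambda g)(1-\varepsilon g)$. As $\omega|g|\leqslant1$, it follows that
$$|1+s\dot g(s)|\leqslant2|g(s)|.\tag{5}$$

**Part (a).** If $m\leqslant4$, then $p\leqslant1/2$, so $\mathbb P(N=0)\geqslant c$ and $\mathbb P(N=1)\geqslant cm$. Hence
$$H\geqslant c\big(mg(0)^2+m^2g(1)^2\big)\geqslant cm.\tag{6}$$

Now let $m>4$ and $p\leqslant1/2$. For integers $0\leqslant i<j$, either $\max(|g(i)|,|g(j)|)>1/4$, or $|g|\leqslant1/4$ on $[i,j]$. In the second case, (5) gives $-\dot g\geqslant1/(2j)$ on that interval. In both cases,
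$$j-i\leqslant4(1+i+j)\big(|g(i)|+|g(j)|\big).$$
If $\tilde N$ is an independent copy of $N$, Hölder's inequality yields
$$m\leqslant\mathbb E(N-\tilde N)^2\leqslant8\,\|g(N)\|_2\,\|N-\tilde N\|_4\,\|1+N+\tilde N\|_4\leqslant Km\sqrt H.$$
Thus $H\geqslant c$. At most one label has $p>1/2$, and (2) covers it.

**Part (b).** Define $f_1(0)=f_2(0)=0$ and, for $i\geqslant1$,
$$f_1(i)=i\,g(i-1)+i,\qquad f_2(i)=m\,g(i)+i.$$
Let $F_1,F_2$ be the corresponding sums over labels. The added terms $i$ sum to the constant $k$, so
$$\hat\Phi'-\mathbb E\hat\Phi'=F_1-\mathbb EF_1,\qquad \xi=F_2-\mathbb EF_2-B'.$$
Put $A_y=H_y+\min(m_y,1)+p_yB''$. By (a), $\sum_yA_y\leqslant K\Phi''$. We claim that, for both $f_1$ and $f_2$ and a suitable base point,
$$\mathbb ET^2\leqslant KA,\qquad \mathbb ET^4\leqslant KA(A+\omega^{-2}).\tag{7}$$

*Labels with $m\leqslant4$.* Take base point $0$. For $i\geqslant1$, we have $g(i)\leqslant g(0)$ and
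$$-g(i)\leqslant\frac i{\varepsilon kq+\lambda}=i\,(1-\varepsilon g(1)).$$
Since $g(0)\geqslant1$, this gives $|g(i)|\leqslant i(g(0)+|g(1)|)$. Therefore
$$T\leqslant KN^3\big(g(0)+(m+\mathbf 1_{\{N\geqslant2\}})|g(1)|\big).$$
The bound $\mathbb P(N=i)\leqslant m^i/i!$ gives $\mathbb EN^{12}\leqslant Km$ and $\mathbb E[N^{12}\mathbf 1_{\{N\geqslant2\}}]\leqslant Km^2$. By (6), for $r\in\{2,4\}$,
$$\mathbb ET^r\leqslant K\big(mg(0)^r+m^2|g(1)|^r\big)\leqslant KH\omega^{2-r}.$$

*Labels with $m>4$.* Take base point $\lceil m\rceil$. Set $\gamma=|g(m)|$ and $\rho(s)=\max(s/m,m/s)$. By (5), $\log(1+2|g|)$ is $2$-Lipschitz in $\log s$. Since $(\rho^2-1)/2\leqslant\rho^2|s-m|/m$, we obtain, for $s>0$,
$$|g(s)|\leqslant\rho(s)^2\Big(\gamma+\frac{|s-m|}m\Big),\qquad \gamma\leqslant\rho(s)^2\Big(|g(s)|+\frac{|s-m|}m\Big).\tag{8}$$
The event $\{|N-m|\leqslant\sqrt{2m}\}$ has probability at least $1/2$, and $\rho(N)\leqslant4$ on it. The second inequality in (8) thus gives $m\gamma^2\leqslant K(H+1)\leqslant KA$.

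All increments but the first few are integrals over $s\geqslant1$:
$$f_1(i+1)-f_1(i)=\int_{i-1}^i\big(1+g+(s+1)\dot g\big)\,ds\quad(i\geqslant2),$$
$$f_2(i+1)-f_2(i)=\int_i^{i+1}(1+m\dot g)\,ds\quad(i\geqslant1).$$
By (5), the two integrands are bounded in absolute value by $5|g|+\rho/m$ and by $2\rho|g|+\rho|s-m|/m$. On the steps between $\lceil m\rceil$ and $N$, we have $\rho(s)\leqslant3\rho(N+1)$ and $|s-m|\leqslant1+|N-m|$. By (8), these increments contribute to $T$ at most
$$K\rho(N+1)^3\,(1+|N-m|)\Big(\gamma+\frac{1+|N-m|}m\Big).$$
For each fixed integer $r\geqslant1$, the binomial law satisfies $\|N-m\|_r=O(\sqrt m)$ and $\mathbb E(N+1)^{-r}\leqslant r!/m^r$. By Hölder's inequality, the last display has $L^4$ norm at most $K(1+\sqrt m\,\gamma)\leqslant K\sqrt A$.

The remaining increments contribute at most $K(g(0)+m|g(1)|)\mathbf 1_{\{N\leqslant1\}}$. By (8), $|g(1)|\leqslant m^2(1+\gamma)$, while $\mathbb P(N\leqslant1)\leqslant(1+m)e^{1-m}$. The term containing $g(1)$ therefore has $L^4$ norm at most $K\sqrt A$. For the other term, $(1-p)\mathbb P(N=1)=m\mathbb P(N=0)$ implies $\mathbb P(N\leqslant1)\leqslant2m\mathbb P(N=0)+p$. Hence
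$$g(0)^2\,\mathbb P(N\leqslant1)\leqslant2H+pB''\leqslant2A,\qquad g(0)^4\,\mathbb P(N\leqslant1)\leqslant2A\omega^{-2}.$$
This proves (7). Lemma 7 and (2) now give $\|F_j-\mathbb EF_j\|_4\leqslant K\sqrt{\Phi''}$ for $j=1,2$.

*Deterministic terms.* We have $|B'|\leqslant1/\omega$. Interpreting $Ng(N-1)$ as zero at $N=0$, the binomial identity $(1-p)\mathbb E[Ng(N-1)]=p\,\mathbb E[(k-N)g(N)]$ gives
$$\mathbb E[Ng(N-1)]-m\,\mathbb Eg(N)=p\,\mathbb E\big[N(g(N-1)-g(N))\big].$$
For $i\geqslant1$,
$$0\leqslant i\,(g(i-1)-g(i))=\frac{ikq}{(\varepsilon kq+\lambda(i-1))(\varepsilon kq+\lambda i)}\leqslant\frac1\omega.$$
Summing over labels yields $|\mathbb E\hat\Phi'-\Phi'|\leqslant1/\omega$. Finally, $1/\omega\leqslant\sqrt{2\Phi''}$ by (2). ∎

### A.2. Proof of Proposition 2

Let $\bar\lambda$ minimize the deterministic function $\Phi$. Bars denote values at $\bar\lambda$. We compare $\hat\lambda$ with $\bar\lambda$, and then $\bar\lambda$ with $\lambda^\star$.

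Use the coordinate $u=\log(\lambda/\varepsilon)$, for which $d\lambda=\omega\,du$, and set
$$t=|u-\bar u|,\qquad D=\omega|\Phi'|,\qquad W=\omega^2\Phi''.$$
Since $|g_y|\leqslant1/\omega$, we have $|\Phi'''|\leqslant2\Phi''/\omega$. This is a self-concordance property of the kind used by Bach (2010). It shows that $\log\Phi''$ is $2$-Lipschitz in $u$. Also, $\log\omega$ is $1$-Lipschitz in $u$. Integrating $\Phi''$ from $\bar\lambda$ gives, with universal constants,
$$W\asymp\bar W\ \text{ and }\ D\asymp\bar Wt\quad\text{for }t\leqslant1,\qquad\qquad D\geqslant cW\quad\text{for }t\geqslant1.\tag{9}$$

**Step 1: from $\hat\lambda$ to $\bar\lambda$.** Let $\pi(\lambda)$ be the probability that $\lambda$ lies strictly between $\bar\lambda$ and $\hat\lambda$. On this event, $\Phi'(\lambda)$ and $\hat\Phi'(\lambda)$ have opposite signs. Lemma 8 and Markov's inequality give
$$\pi\leqslant KW^2/D^4.\tag{10}$$

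We also claim that $\pi\leqslant Ke^{-t}$. It suffices to treat $t\geqslant2$, and we take $\lambda>\bar\lambda$, the other side being symmetric. Let the subscript $0$ denote values at $u_0=(u+\bar u)/2$. Since $\hat\Phi-B$ is convex, $\hat\Phi'(\lambda)\leqslant0$ implies
$$\omega_0\,(\Phi'-\hat\Phi')(\lambda_0)\geqslant Q:=D_0+\omega_0\big(B'(\lambda)-B'(\lambda_0)\big).$$
By (9), $Q\geqslant cW_0$. Moreover, $\Phi-B$ is convex, $B'=2\sinh u$, and $1/\omega=2+2\cosh u$. Hence
$$Q\geqslant\omega_0\big(B'(\lambda)-B'(\bar\lambda)\big)=4\omega_0\cosh(u_0)\sinh(t/2)\geqslant\sinh(t/2).$$
Markov's inequality at $\lambda_0$ gives $\pi\leqslant KW_0^2/Q^4\leqslant K/Q^2\leqslant Ke^{-t}$, as claimed.

It follows that
$$\int_0^1\big(|\Phi'|\pi+\sqrt{\Phi''\pi}\big)\,d\lambda=\int_{\mathbb R}\big(D\pi+\sqrt{W\pi}\big)\,du\leqslant K.\tag{11}$$
Indeed, on $t\leqslant1$, (9), (10) and the substitution $s=\sqrt{\bar W}\,t$ bound the integral by
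$$K\int_0^\infty\big(s\min(1,s^{-4})+\min(1,s^{-2})\big)\,ds.$$
On $t\geqslant1$, they give $W\leqslant KD$ and $\pi\leqslant K/D^2$, so the integrand is at most $K\pi^{1/4}\leqslant Ke^{-t/4}$.

By (2), (3) and Lemma 8, $\|kJ'-\Phi'\|_2\leqslant K(1+\sqrt v)\sqrt{\Phi''}$. Fubini's theorem, the Cauchy–Schwarz inequality and (11) now yield
$$k\,\mathbb E[J(\hat\lambda)-J(\bar\lambda)]\leqslant\int_0^1\big(|\Phi'|\pi+\|kJ'-\Phi'\|_2\sqrt\pi\big)\,d\lambda\leqslant K(1+\sqrt v).\tag{12}$$

**Step 2: growth of $\Phi$.** Put $z=(\varepsilon/\bar\varepsilon)^\nu$ and $\psi(z)=z-1-\log z$. We show that
$$\Phi(\lambda)-\Phi(\bar\lambda)\geqslant\frac\mu\nu\,\psi(z).\tag{13}$$
The function $\Psi=\Phi+\mu\log\varepsilon$ has derivative $\mu/\nu$ with respect to $z$ at $z=1$. So (13) is its tangent inequality, provided that $\Psi$ is convex in $\varepsilon^\nu$.

Let $\tilde g_y=g_y(N_y)\mathbf 1_{\{N_y\geqslant1\}}$. Then $\Psi''=\sum_ym_y\mathbb E\tilde g_y^2+B''\geqslant0$, which settles $\nu=1$. Convexity in $\varepsilon^2$ is equivalent to $\varepsilon\Psi''+\Psi'\geqslant0$, and
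$$\varepsilon\Psi''+\Psi'=\sum_ym_y\,\mathbb E\big[\varepsilon\tilde g_y^2+\tilde g_y+\tau\big]+\Big(\frac\varepsilon{\lambda^2}+\frac2\varepsilon-\frac1\lambda\Big).$$
The last bracket is positive because $\varepsilon/\lambda^2+1/\varepsilon\geqslant2/\lambda$. For any $g\geqslant-1/\lambda$,
$$\varepsilon g^2+g+1=(1+\lambda g)(1+\varepsilon g)+\varepsilon^2g^2=1+g(1+\varepsilon g).$$
The middle expression is nonnegative if $1+\varepsilon g\geqslant0$, and the last is positive otherwise. This proves (13) for $\tau\geqslant1$.

**Step 3: from $\bar\lambda$ to $\lambda^\star$.** The point $\lambda_1=\eta\bar\lambda+(1-\eta)\lambda^\star$ lies in $I=[\eta\bar\lambda,\,1-\eta\bar\varepsilon]$. Its value of $z$ is thus at least $\eta^2$. Convexity of $J$, integration of (3), and (13) give
$$(1-\eta)\,k\,[J(\bar\lambda)-J(\lambda^\star)]\leqslant k\,[J(\bar\lambda)-J(\lambda_1)]\leqslant\frac{E_1}\nu+E_2,\tag{14}$$
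where
$$E_1=\sup_{z\geqslant\eta^2}\big[(Z-\mu)\log z-(1-\eta)\mu\psi(z)\big],\qquad E_2=\int_I\big(|\xi|-\eta|\Phi'|\big)_+\,d\lambda.$$

If $\mu=0$, then $E_1=0$. Otherwise, set $a=Z/\mu$ and
$$\phi(a)=a\log a-a+1=\sup_{z>0}\big[(a-1)\log z-\psi(z)\big].$$
The supremum defining $E_1$ is attained at $z_a=\max(\eta^2,(a-\eta)/(1-\eta))$, so $E_1\leqslant\mu\phi(a)+\eta\mu\psi(z_a)$. If $a\leqslant1/2$, then $\psi(z_a)\leqslant2\log(1/\eta)$ and $\phi(a)\geqslant c$. If $a>1/2$, then $z_a\geqslant1/3$ and $|z_a-1|\leqslant\frac43|a-1|$, so
$$\psi(z_a)\leqslant K\min\big(|a-1|,(a-1)^2\big)\leqslant K\phi(a).$$
Since $\mu\,\mathbb E\phi(Z/\mu)=\operatorname{Ent}(Z)$, we conclude that
$$\mathbb EE_1\leqslant\big(1+K\eta\log(1/\eta)\big)\operatorname{Ent}(Z).\tag{15}$$

For $E_2$, use $(|\xi|-b)_+\leqslant|\xi|^r/b^{r-1}$ with $r=1,2,4$. By Lemma 8, the expected integrand with respect to $du$ is at most
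$$K\min\Big(\sqrt W,\ \frac W{\eta D},\ \frac{W^2}{(\eta D)^3}\Big).$$
By (9), the range $t\leqslant1$ contributes at most $K\int_0^\infty\min(1,(\eta s)^{-3})\,ds\leqslant K/\eta$. The range $1\leqslant t\leqslant6\log(1/\eta)$ contributes at most $(K/\eta)\log(1/\eta)$.

Finally, take $\lambda\in I$ with $t>6\log(1/\eta)$, and by symmetry suppose $\lambda>\bar\lambda$. Then $e^t\leqslant1/(\eta\bar\lambda)$ forces $\bar\lambda\leqslant1/2$, and hence $\varepsilon\geqslant\eta/2$. Convexity of $\Phi-B$ gives
$$D\geqslant\omega\Big(\frac1{\bar\lambda}-\frac1\lambda\Big)=\varepsilon^2(e^t-1)\geqslant c\eta^2e^t.$$
The expected integrand is at most $K/(\eta^3D)\leqslant K\eta^{-5}e^{-t}$, so this range contributes at most $K$. Thus $\mathbb EE_2\leqslant(K/\eta)\log(1/\eta)$. Together with (12), (14) and (15), this proves the first assertion.

**Step 4: the case $\tau>1$.** Since $g_y\geqslant-1/\lambda$, we have $J'\geqslant\tau-1/\lambda$, and both $\Phi'$ and $\hat\Phi'$ are at least $k\tau+1-(k+1)/\lambda$. Hence $\lambda^\star$, $\bar\lambda$ and $\hat\lambda$ are all at most $2/(1+\tau)$. The integrals above may therefore be restricted to $\varepsilon\geqslant(\tau-1)/(\tau+1)$.

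Apply Lemma 7 to $Z$ with base points $1$. Then $\mathbb ET_y^r\leqslant m_y^re^{-m_y}\leqslant K\min(m_y,1)$ for $r=2,4$, and Lemma 8(a) gives $\|Z-\mu\|_4\leqslant K\sqrt{\Phi''}$. On the restricted range, it follows that
$$\|kJ'-\Phi'\|_4\leqslant K_\tau\sqrt{\Phi''}.$$
Step 1 now gives the bound $K_\tau$. In Step 3, take $\eta=1/4$ and replace $\xi$ by $kJ'-\Phi'$. The term $E_1$ is no longer needed, and $\mathbb EE_2\leqslant K_\tau$. ∎

### A.3. Proof of Corollary 3

Set $\ell=L+2\log(2+L)+2$. Split $Z=Z_1+Z_2$ according to whether $m_y\leqslant\ell$ or $m_y>\ell$. At most $\min(C,k)=e^L$ labels have $m_y>\ell$, so (4) gives
$$\operatorname{Var}Z_2\leqslant\sum_{m_y>\ell}m_y^2e^{-m_y}\leqslant e^L\ell^2e^{-\ell}\leqslant K.$$
In the same way, $\operatorname{Var}Z\leqslant\ell\mu+K$, and thus $v\leqslant K\ell$.

With $b=1+\mathbb EZ_2$, the inequality $\phi(a)\leqslant(a-1)^2$ yields
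$$\operatorname{Ent}(Z_2)\leqslant b\,\mathbb E\phi(Z_2/b)\leqslant1+\operatorname{Var}Z_2\leqslant K.$$

The summands of $Z_1/\ell$ take values in $[0,1]$. Any such variable is dominated in convex order by a Poisson variable with the same mean. Indeed, a convex function lies below the line through its values at $0$ and $1$ on $[0,1]$, and above that line at the integers. Convex order is preserved by independent sums. By (4), $Z_1/\ell$ is therefore dominated by a Poisson variable with the same mean, and
$$\operatorname{Ent}(Z_1)=\ell\operatorname{Ent}(Z_1/\ell)\leqslant c_\star\ell.$$
The log-sum inequality gives $\operatorname{Ent}(Z)\leqslant\operatorname{Ent}(Z_1)+\operatorname{Ent}(Z_2)\leqslant c_\star\ell+K$. It remains to apply Proposition 2 with $\eta=1/(4\sqrt{1+L})$. ∎

### A.4. Proof of Theorem 4

The upper bounds follow from Proposition 2 and Corollary 3. For the lower bounds in (i) and (ii), we hide the support of $p$, as Acharya et al. (2018) and Yi and You (2026) do for squared error. Here the expected count of a rare label is logarithmic rather than constant.

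**The prior.** Fix $\theta>0$, and consider any sequence of problems with $L\to\infty$. Set
$$s=\lfloor e^L/L^3\rfloor,\qquad m=\log\frac s{2\theta}.$$
Then $m\sim L$ and $sm/k\to0$. Split the $s+1$ least likely labels under $q$ into one label $y_0$ and a set $\mathscr T$ of size $s$. Their total $q$-mass $\kappa$ is eventually at most $2/L^3$. In case (i), $q$ is arbitrary. In case (ii), we choose $q$ so that $\kappa\leqslant1/k$.

Draw a uniformly random subset $G$ of $\mathscr T$. Let $p_y=m/k$ for $y\in G$, let $p_{y_0}=1-|G|m/k$, and let $p$ vanish elsewhere.

**The posterior.** Let $O$ be the set of retrieved labels in $\mathscr T$, and let $\Gamma=|G\setminus O|$. Then $M=\Gamma m/k$ and $\mathbb E\Gamma\leqslant(s/2)e^{-m}=\theta$. The posterior probabilities $\pi_i$ of $\{\Gamma=i\}$ satisfy
$$\frac{\pi_i}{\pi_0}=\binom{s-|O|}i\Big(1-\frac{im}{k-|O|m}\Big)^{N_{y_0}}.$$
Chebyshev's inequality and the bound on $\mathbb E\Gamma$ give
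$$s-|O|=s/2+O_{\mathbb P}(\sqrt s),\qquad N_{y_0}=k-|O|m+O_{\mathbb P}(\sqrt{sm}+m).$$
Since $sm=o(k)$ and $m=O(\log k)$, the last factor in $\pi_i/\pi_0$ is $e^{-im+o_{\mathbb P}(1)}$ for fixed $i$. Thus $\pi_i/\pi_0\to\theta^i/i!$ in probability. As $\mathbb E\sum_{i>r}\pi_i\leqslant\theta/r$ for every $r\geqslant1$, we obtain
$$\pi_i\stackrel{\mathbb P}{\longrightarrow}\mathbb P(\Pi_\theta=i)\qquad\text{for every }i\geqslant0.\tag{16}$$

**The loss.** Work on the event $\{N_{y_0}\geqslant k/2\}$, whose probability tends to one. We have
$$\frac{dJ}{d\varepsilon}=-\frac M\varepsilon+\frac{1-M}\lambda-\tau-\frac1\lambda\sum_{y:N_y\geqslant1}\frac{p_yq_y}{\varepsilon q_y+\lambda N_y/k}.\tag{17}$$
Once $m\geqslant2$, every retrieved label has $kp_y/N_y\leqslant m$. The last term is then at most $m\kappa/\lambda^2$ in absolute value. Reparametrize by
$$\varepsilon=\frac{mz}{k(1-\tau)}\quad\text{if }\tau<1,\qquad\qquad \varepsilon=\sqrt{\frac{mz}k}\quad\text{if }\tau=1.$$
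Fix an integer $r\geqslant2$. Uniformly over $z\in[1/r,2r]$ and over the sets $G$ compatible with the data for which $\Gamma=i\leqslant r$, (17) gives
$$\frac{\nu k}m\,\frac{dJ}{dz}=1-\frac iz+o(1).\tag{18}$$

Take any learned gate, and let $\tilde z$ be its value of $z$ clipped to $[1/r,2r]$. With $\chi_i(z)=z-i+i\log(i/z)$, we claim that, when $\Gamma=i\leqslant r$,
$$\frac{\nu k}m\operatorname{Reg}(\tilde\lambda)\geqslant\chi_i(\tilde z)-\frac1r-o(1).$$
If no clipping occurs, integrate (18) from $\max(i,1/r)$ to $\tilde z$. By (18) and convexity of $J$ in $\varepsilon$, clipping from above decreases $J$, and so does clipping from below when $i\geqslant1$. If $i=0$ and clipping is from below, the claim follows from $\operatorname{Reg}\geqslant0$.

Average over the posterior and use (16). Since the minimax regret is at least the Bayes regret,
$$\liminf\frac{\nu k}L\,\mathscr R(k,q,\tau)\geqslant\inf_{z>0}\sum_{i=0}^r\mathbb P(\Pi_\theta=i)\,\chi_i(z)-\frac1r.$$
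The infimum is attained at $z=\mathbb E[\Pi_\theta\mid\Pi_\theta\leqslant r]$, so the right-hand side tends to $\operatorname{Ent}(\Pi_\theta)$ as $r\to\infty$. Taking the supremum over $\theta$ proves (i) and (ii). The limit in (i) is uniform because the sequence of LMs was arbitrary.

**The case $\tau>1$.** We use Le Cam's two-point method. Let $y_0$ minimize $q_y$, and set
$$p^\alpha=(1-\alpha)\mathbf 1_{\{y_0\}}+\alpha q,\qquad \alpha\in\{\tfrac14,\tfrac14+\delta\},\qquad \delta=\frac1{8\sqrt k}.$$
The corresponding costs satisfy
$$J_\alpha'=\tau+(1-\alpha)g_{y_0}(N_{y_0})+\alpha\sum_yq_yg_y(N_y).$$
The last sum vanishes at $\lambda=0$ and is nondecreasing, so it lies in $[0,1/\varepsilon]$.

Put $a=1/(8(1+\tau))$. On the event $\mathscr E=\{N_{y_0}\geqslant k/4\}$, we have $kq_{y_0}/N_{y_0}\leqslant4/C\leqslant a\leqslant1/16$. Hence $-g_{y_0}(N_{y_0})$ is at least $1/2$ for every $\lambda$, and at least $15(1+\tau)/4$ at $\lambda=a$. Consequently, on $\mathscr E$,
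$$J_\alpha'(a)<0,\qquad J_\alpha'(1/\tau)\geqslant0,\qquad J'_{1/4+\delta}-J'_{1/4}\geqslant\delta/2.$$
Projecting a gate value onto $[a,1/\tau]$ increases neither cost. At the projected point, one of the two derivatives has absolute value at least $\delta/4$. Both second derivatives are at most $\omega^{-2}\leqslant K_\tau$ on $[a/2,(1+1/\tau)/2]$. A step of length $c_\tau\delta$ therefore lowers one of the costs by at least $c_\tau\delta^2$. Thus, on $\mathscr E$, the two regrets of any gate value sum to at least $c_\tau\delta^2$.

By data processing, the relative entropy of the sample law under $p^{1/4+\delta}$ with respect to that under $p^{1/4}$ is at most
$$k\operatorname{kl}(\tfrac14+\delta,\tfrac14)\leqslant16k\delta^2/3=1/12.$$
By Pinsker's inequality, their total variation distance is below $1/4$. By Hoeffding's inequality, $\mathscr E^c$ has probability at most $e^{-k/8}<1/2$ under either law. The two laws thus share mass at least $1/4$ on $\mathscr E$, and $\mathscr R(k,q,\tau)\geqslant c_\tau/k$. ∎

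### A.5. Proof of Corollary 5

Add one label of $p$-probability zero, take $\tau=0$, and let $q$ converge to the point mass at that label. For the original labels, $g_y(0)=1/\varepsilon$ and $g_y(i)\to-1/\lambda$ for $i\geqslant1$, locally uniformly in $\lambda\in(0,1)$. For each of the finitely many samples, it follows that $1-\hat\lambda\to\hat M$ and $J'\to M/\varepsilon-(1-M)/\lambda$. Hence $\liminf\operatorname{Reg}(\hat\lambda)\geqslant\operatorname{kl}(M,\hat M)$, and Corollary 3 with $C+1$ labels gives the upper bound.

The derivative of $\varepsilon\mapsto\operatorname{kl}(M,\varepsilon)$ is (17) with $\tau=0$ and the last term removed. The lower bound of Section A.4 therefore applies unchanged. ∎

## B. Query-memory mismatch: Proof of Proposition 6

We write $\operatorname{Reg}_{p,\tau}$ and $\hat\lambda_\tau$ to display the dependence on the label law and on the penalty.

**Changing the label law.** Put $\Lambda=k(1+\zeta)+2$. We first show that, for any counts, any $\tau\in[0,\zeta]$ and any laws $p,\bar p$,
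$$\operatorname{Reg}_{p,\tau}(\hat\lambda)\leqslant4\operatorname{Reg}_{\bar p,\tau}(\hat\lambda)+Kh^2(p,\bar p)\log\Lambda.\tag{19}$$
The bounds on $g_y$ give
$$\frac1\varepsilon-\frac{k+1}\lambda\leqslant\hat\Phi'\leqslant\frac{\Lambda-1}\varepsilon-\frac1\lambda,$$
so $\hat\lambda\in[1/\Lambda,1-1/\Lambda]$. Let $\lambda_1=(\hat\lambda+\lambda^\star)/2$, where $\lambda^\star$ is the oracle for $p$, and set
$$G_y=\log\frac{(1-\lambda_1)q_y+\lambda_1N_y/k}{(1-\hat\lambda)q_y+\hat\lambda N_y/k}\in[-\log2,\log\Lambda].$$
Convexity gives
$$\tfrac12\operatorname{Reg}_{p,\tau}(\hat\lambda)\leqslant\sum_yp_yG_y+\tau(\hat\lambda-\lambda_1).$$
Comparing $\hat\lambda$ with $(\hat\lambda+\lambda_1)/2$ under $\bar p$ gives
$$2\operatorname{Reg}_{\bar p,\tau}(\hat\lambda)\geqslant\sum_y\bar p_y\big(G_y+2\log\cosh(G_y/2)\big)+\tau(\hat\lambda-\lambda_1).$$
On the range of $G_y$, we have $2\log\cosh(G_y/2)\geqslant cG_y^2/\log\Lambda$. With $b_y=\sqrt{p_y}-\sqrt{\bar p_y}$ and the same $c$,
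$$(p_y-\bar p_y)G_y=b_y^2G_y+2b_y\sqrt{\bar p_y}\,G_y\leqslant\Big(1+\frac1c\Big)b_y^2\log\Lambda+\frac{c\,\bar p_yG_y^2}{\log\Lambda}.$$
Subtracting the two regret inequalities proves (19).

**Conditioning on the neighborhood.** By exchangeability, we may break distance ties with independent uniform variables without changing the law of the sorted memory. Let $\mathscr F$ be generated by the distance and the tie-breaking variable of neighbor $k+1$. Given $\mathscr F$, the $k$ retrieved pairs, taken in random order, are i.i.d. from the memory law conditioned on preceding that neighbor. Their labels have the common law
$$\bar p=\mathbb E\Big[\frac1k\sum_{i=1}^kp_{V|U}(\cdot\mid U_{(i)}(x))\,\Big|\,\mathscr F\Big].$$
Convexity of $h^2$ gives $\mathbb Eh^2(p,\bar p)\leqslant\Delta_k(x)$.

The penalty $\tau$ may still depend on the retrieved pairs, but it lies almost surely between the $\mathscr F$-measurable numbers
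$$\tau_-=\zeta\big(1-e^{-d(x,S)^2}\big),\qquad \tau_+=\zeta\big(1-e^{-R_{k+1}(x)^2}\big).$$
The gate $\hat\lambda_\tau$ is monotone in $\tau$. The regret $\operatorname{Reg}_{\bar p,\tau}(\lambda)$ is nonnegative, convex in $\lambda$, and $1$-Lipschitz in $\tau$. Therefore
$$\operatorname{Reg}_{\bar p,\tau}(\hat\lambda_\tau)\leqslant\operatorname{Reg}_{\bar p,\tau_-}(\hat\lambda_{\tau_-})+\operatorname{Reg}_{\bar p,\tau_+}(\hat\lambda_{\tau_+})+\tau_+-\tau_-.$$
By Corollary 3, each of the first two terms has conditional expectation at most $KL/k$ given $\mathscr F$. Finally, $\tau_+-\tau_-\leqslant\zeta(R_{k+1}(x)^2-d(x,S)^2)$. Substituting into (19) and taking expectations completes the proof. ∎
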